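# Langevin Diffusion Is Optimal for Private Black-Box Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin diffusion (LD), run on $n$ Lipschitz losses at inverse temperature $\beta$ for time $T$, is $(\varepsilon,\delta)$-differentially private once $n\gtrsim\beta\sqrt{T\log(1/\delta)}/\varepsilon$. In dimension $p$, the exponential mechanism reaches constant excess risk with only $O(p/\varepsilon)$ records. One may therefore hope for an efficient private method that trains whatever LD trains without paying for $T$. We prove that no black-box method does. Consider any private algorithm that makes $e^{o(p)}$ value or derivative queries and attains a small constant excess risk whenever LD nearly minimizes the loss. It needs

$$n=\Omega\Big(\beta\sqrt{T\min\{\log(1/\delta),\,p\}}\,\big/\,\varepsilon\Big)$$

records, even if it sees exact per-record gradients and releases only its final model. LD matches this bound up to a constant factor, under both approximate and pure differential privacy. In particular, the $\sqrt{pN}$ cost of $N$ steps of private gradient descent is optimal among all such algorithms.

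## 1 Introduction

Differentially private empirical risk minimization (DP-ERM) is well understood for convex losses (Bassily et al., 2014). Ganesh et al. (2022) showed that one process, Langevin diffusion, attains the optimal convex rates under both $\varepsilon$-DP and $(\varepsilon,\delta)$-DP. Their two privacy analyses also apply without convexity, but there they give very different guarantees. At a finite time $T$, the number of records needed grows as $\sqrt T$, like the familiar cost of DP-SGD (Abadi et al., 2016). At stationarity, LD is the exponential mechanism (McSherry & Talwar, 2007), and about $p/\varepsilon$ records suffice.

Reaching stationarity can take exponential time. This alone says little about privacy, since non-convex optimization is already hard without it. The relevant losses are those on which gradient training works. *If LD finds a good model in time $T$, can an efficient private algorithm find one without paying for $T$?* We answer this question in the black-box model, through the following contributions.

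1. We show that the finite-time privacy cost of LD is optimal, up to a constant factor, among all algorithms making subexponentially many queries. The bound is simultaneously tight in $\beta$, $T$, $\varepsilon$ and $\delta$.
2. We obtain an exponential gap between the statistical and query-efficient sample complexities of DP-ERM, on losses that gradient descent minimizes efficiently.
3. We determine the corresponding cost of $\varepsilon$-DP. It is larger by a factor $\Theta(\sqrt{p/\log(1/\delta)})$, and LD followed by rounding attains it.
4. Our proof forces a $p$-dimensional model to carry the evidence from a fingerprinting code that is exponentially longer than $p$.

**Problem description:** Fix a convex body $\mathcal C\subset\mathbb R^p$ containing $0$ and a public convex regularizer $\psi$. We identify a record with its loss $\ell:\mathcal C\to\mathbb R$. A loss is *admissible* if it is $1$-Lipschitz and $|\ell-\psi|\le1$. For a data set $D$ of $n$ admissible losses, let $\mathcal L(\cdot;D)$ be their average, and let
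$$\mathsf{Risk}(\theta)=\mathcal L(\theta;D)-\min_{\mathcal C}\mathcal L(\cdot;D).$$

A *query* names a record and a point $\theta$. It returns the germ of that loss at $\theta$, which includes its value and all its derivatives. Query bounds are worst-case over data sets, and computation between queries is unlimited. Privacy is required only of the final output, with respect to replacing one record.

---

**Langevin diffusion with step size $h$.** Start at $\theta_0=0$. For $h>0$, take $\lfloor T/h\rfloor$ steps of

$$\theta\leftarrow\Pi_{\mathcal C}\big(\theta-h\beta\nabla\mathcal L(\theta;D)+N(0,2h\mathbb I)\big).\tag{1}$$

For $h=0$, run the following diffusion, reflected at $\partial\mathcal C$, until time $T$:

$$d\theta_t=-\beta\nabla\mathcal L(\theta_t;D)\,dt+\sqrt2\,dW_t.\tag{2}$$

Output the last point. A record's gradient is taken to be $0$ where it does not exist.

---

Given a set $\mathcal H$ of step sizes, call $D$ *trainable* if, for every $h\in\mathcal H$, the output has risk $O(p/\beta)$ with probability at least $0.99$. Appendix A fixes the constants.

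### 1.1 Our Results and Techniques: Conceptual Contributions

| Number of queries | $(\varepsilon,\delta)$-DP | $\varepsilon$-DP | Attained by |
|---|---|---|---|
| From polynomial up to $e^{cp}$ | $\Theta\big(\beta\sqrt{T\log(1/\delta)}/\varepsilon\big)$ | $\Theta\big(\beta\sqrt{Tp}/\varepsilon\big)$ | LD |
| The same, for $\beta=\Theta(p)$ and $N=\Theta(pT)$ steps | $\Theta\big(\sqrt{pN\log(1/\delta)}/\varepsilon\big)$ | $\Theta\big(p\sqrt N/\varepsilon\big)$ | Noisy gradient descent |
| $ne^{O(p)}$ | $O(p/\varepsilon)$ | $O(p/\varepsilon)$ | Exponential mechanism |

Table 1: Records needed for a small constant risk on trainable data sets, with $e^{-p}\le\delta\le c/n^2$ in the second column. The lower bounds are new. The upper bounds are standard.

**The dependence on training time is necessary:** An algorithm could try to avoid the $\sqrt T$ factor by hiding its iterates, correlating its noise, aggregating non-private runs, or training non-privately and then sanitizing the model. Our model allows all of these. None gains more than a constant factor over LD on the class of trainable losses.

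**Easy to train, but hard to train privately:** Take $N$ large and $p=\Theta(\log^2N)$. On our instances, $N$ gradient steps find a near-optimal model, and $O(\log^2N/\varepsilon)$ records suffice statistically. Every private algorithm with $\mathrm{poly}(N)$ queries needs $\Omega(\sqrt N/\varepsilon)$ records.

**Pure and approximate privacy separate again:** Ganesh et al. (2022) argue that allowing $\delta>0$ gives no polynomial gain in $p$ for worst-case non-convex losses. For query-efficient algorithms on trainable losses, the factor $\sqrt p$ known from the convex case returns.

### 1.2 Our Results and Techniques: Technical Contributions

**Theorem 1.1** (Simplified version of Theorem F.1). *There are constants $c,C,\alpha_0>0$ with the following property. Let $p\ge C$, $\beta\ge Cp$, $T\ge1/p$, $\max\{T,n\}\le e^{cp}$, $\varepsilon\le1$ and $0\le\delta\le c/n^2$. Suppose an $(\varepsilon,\delta)$-DP algorithm makes at most $e^{cp}$ queries, and has risk below $\alpha_0$ with probability at least $1/2$ on every trainable data set. Then*
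$$n\ge c\,\beta\sqrt{T\min\{\log(1/\delta),p\}}\,/\,\varepsilon .$$

We prove this in two settings. In the first, $\mathcal C$ is a ball of constant radius, $\psi=0$ and $h=\Theta(1/p)$. In the second, $\mathcal C$ is a cylinder, and the hard instances are trained by the diffusion (2) and by all its sufficiently fine discretizations.

**Tracing with one counter (Appendix C):** We use a fingerprinting code with $K=\Theta(pT)$ rounds and $\Theta(p)$ coordinates per round. Tracing normally requires the answers from all rounds, and the model has no room for them. We instead choose one secret suspect and keep only that record's running score. The suspect is caught with probability $\Omega(1/n)$, which suffices when $\delta\le c/n^2$.

**Forcing the counter into the output (Appendix D):** The round number and the score are stored in the model under a random label. An algorithm can neither read the score nor change it directly. It learns a label for the next round only by submitting an answer that some record approves. Low loss is possible only near a label of the last round.

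It matters that individual records give the approval. A public test for correct answers could be probed to learn the code's hidden parameters, after which the answers would no longer need to depend on the records.

**Making LD execute the protocol (Appendix E):** We build one fixed loss on which noisy gradient descent repeatedly averages the records' codewords, rounds the average, and fetches the next label. Each round takes time $O(1/p)$, which is what makes the lower bound tight.

### 1.3 Related Works

**Comparison to Ganesh et al. (2022) and hidden-state analyses:** Our upper bound is Lemma C.1 of Ganesh et al., whose paper also raises the question of oracle complexity. Their non-convex bounds are information-theoretic. Under convexity, the privacy loss of the last iterate stops growing with $T$ (Chourasia et al., 2021; Altschuler & Talwar, 2022). Non-convex extensions use contraction from a bounded domain or a strongly convex regularizer (Asoodeh & Diaz, 2023; Bertazzi et al., 2025).

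Annamalai (2024) constructs a non-convex loss that stores evidence about a record in the last iterate of DP-SGD; see also Cebere et al. (2025). Those works concern the tightness of an analysis of DP-SGD. We also store evidence in the model, but must prevent every other algorithm from erasing it.

**Comparison to fingerprinting lower bounds:** Appendix C is a Gaussian form of the arguments of Tardos (2008), Bun et al. (2014) and Dwork et al. (2015). Duplicating records to obtain the factor $\sqrt{\log(1/\delta)}/\varepsilon$ is due to Steinke & Ullman (2016). These tools alone cannot give more than $O(p/\varepsilon)$ here, because of the exponential mechanism.

**Comparison to computational lower bounds:** Dwork et al. (2009) connected privacy to traitor tracing. Ullman (2013) proved that a square-root cost in the number of counting queries is computationally necessary, up to lower-order factors, when all answers are released. Our use of one hidden suspect follows the idea of risky traitor tracing (Goyal et al., 2018; Kowalczyk et al., 2018). Random labels are standard in generic-model lower bounds (Shoup, 1997), and Abbe & Sandon (2020) also make gradient descent carry out a computation.

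Bun & Zhandry (2016) separate efficient learning from efficient private learning under cryptographic assumptions. They do not consider problems solvable by noisy gradient descent, which always have efficient private solutions given polynomially many records. Menart & Nikolov (2025) and Asi et al. (2026) prove lower bounds when access to the data is itself privatized or aggregated. Our oracle is exact.

### 1.4 Future Directions

Our losses are artificial, and the theorem does not limit algorithms that inspect the code of the loss or exploit a particular architecture. A white-box version under cryptographic assumptions is a natural next goal. For the diffusion (2) we also use a constraint set with one long axis, and we leave open the sharp answer on a ball of constant radius.

## A Notation and Preliminaries

Norms are Euclidean, logarithms are natural, and $B^k(R)$ is the centered ball of radius $R$ in $\mathbb R^k$.

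**Fact A.1** (Bun & Steinke, 2016). *Adding $N(0,\sigma^2\mathbb I)$ to a statistic of sensitivity $s$ gives Rényi divergence at most $a\rho$ at every order $a>1$, where $\rho=s^2/(2\sigma^2)$. The parameter $\rho$ adds under adaptive composition and is preserved by post-processing. It implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.*

**Fact A.2** (Group privacy). *If $\mathcal A$ is $(\varepsilon,\delta)$-DP and $D,D'$ differ in at most $g$ records, then for every event $E$,*
$$\Pr[\mathcal A(D)\in E]\le e^{g\varepsilon}\big(\Pr[\mathcal A(D')\in E]+g\delta\big).$$

**Parameters.** Put $r=10^{-4}$ and $\eta=10^{-11}$. The absolute constants $L_0,C_1,C$ are chosen sufficiently large, in that order, and then $c>0$ is chosen sufficiently small. We always assume

$$p\ge C,\qquad \beta\ge Cp,\qquad 1/p\le T\le e^{cp}.\tag{3}$$

Define
$$k=\lfloor p/4\rfloor,\quad \kappa=C_1p,\quad \gamma=\frac{L_0\kappa}{\beta},\quad K=\Big\lfloor\frac{\kappa T}{400}\Big\rfloor,\quad \alpha=\frac{11\kappa}\beta,\quad \alpha_0=\frac1{L_0}.$$
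Our choices ensure $\gamma\le1/100$, $\alpha\le\alpha_0/9$, $K\ge10$ and $2K\le e^{k/5000}$.

**The two settings.**

- *Setting I:* $\mathcal C=B^p(6)$, $\psi=0$ and $\mathcal H=\{1/\kappa\}$.
- *Setting II:* $\mathcal C=[-1,s_*+1]\times B^{p-1}(6)$, where $s_*=128(3K+1)$. With $s$ denoting the first coordinate, $\psi=(4\kappa/\beta)|s-s_*|$. The step sizes are $\mathcal H=[0,\eta/\beta]$.

In Setting II, $\psi=O(p^2T/\beta)$, so the losses themselves are bounded by a constant when $T\le\beta/p^2$. In both settings $\mathcal C$ has an $(\alpha_0/2)$-net $\mathcal N$ with $\log|\mathcal N|=O(p)$.

A data set is *trainable* if LD has risk at most $\alpha$ with probability at least $0.99$, for every $h\in\mathcal H$. An algorithm is *accurate* if it has risk below $\alpha_0$ with probability at least $1/2$ on every trainable data set.

## B Upper Bounds via LD and the Exponential Mechanism

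We include these known bounds for comparison. The rounding step is a standard purification device; see Lin et al. (2025).

**Proposition B.1.** *Let $0<\varepsilon\le1$ and $0\le\delta\le1/2$. There is an absolute constant $C'$ such that the following hold in either setting.*

1. *If $n\ge C'\beta\sqrt{T\min\{\log(1/\delta),p\}}/\varepsilon$, a post-processing of LD is accurate and $(\varepsilon,\delta)$-DP, and makes $O(n\beta T)$ queries.*
2. *If $n\ge C'p/\varepsilon$, there is an accurate $\varepsilon$-DP algorithm making $ne^{O(p)}$ queries.*

*Proof.* Run (1) with $h=\max\mathcal H$. Each step has sensitivity $2h\beta/n$ and noise variance $2h$. Fact A.1 gives $\rho\le\beta^2T/n^2$, which proves part 1 when $\log(1/\delta)\le p$.

Otherwise, round the output to $\mathcal N$, and with probability $1/10$ replace it by a uniform point of $\mathcal N$. The risk is at most $\alpha+\alpha_0/2<\alpha_0$ with probability at least $0.89$. Let $P,P'$ be the output laws on neighboring data sets. For each $x\in\mathcal N$ and $a>1$ we have $P(x)^aP'(x)^{1-a}\le e^{(a-1)a\rho}$. Hence
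$$\log\frac{P(x)}{P'(x)}\le a\rho+\frac{\log(10|\mathcal N|)}{a-1}.$$
Optimizing over $a$ gives pure DP with parameter $\rho+O(\sqrt{\rho p})\le\varepsilon$.

For part 2, run the exponential mechanism on $\mathcal N$. The empirical loss has sensitivity $2/n$. With probability at least $1/2$, the risk is at most $\alpha_0/2+O(p/(\varepsilon n))$. ∎

## C Tracing with One Counter

The code has $m$ users, whom we call *guides*. For $i\in[m]$ and $0\le j<K$, draw independent $\mu_j,\nu_{ij}\sim N(0,\mathbb I_k/k)$. Guide $i$ holds the vectors $\xi_{ij}=\mu_j+\nu_{ij}$.

Guide $i$ *approves* an answer $a\in B^k(3)$ in round $j$ if $\langle a,\xi_{ij}\rangle\ge1/4$. Define

$$\mathsf{sc}_{ij}(a)=\begin{cases}\lfloor32m\langle a,\nu_{ij}\rangle\rfloor&\text{if }|\langle a,\nu_{ij}\rangle|\le1/8,\\ +\infty&\text{otherwise.}\end{cases}$$

A sequence $(a_0,\dots,a_{K-1})$ *accuses* $i$ if $\sum_j\mathsf{sc}_{ij}(a_j)\ge K$.

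For $S\subseteq[m]$, an *$S$-pirate* is a randomized function of $(\xi_{ij})_{i\in S,\,j<K}$. It either gives up or outputs a sequence in which each $a_j$ is approved in round $j$ by some member of $S$.

**Lemma C.1.** *Suppose $0<\Lambda\le k/2000$ and $m^2\le Kk/(20000\Lambda)$.*

1. *If $i\notin S$, an $S$-pirate outputs a sequence accusing $i$ with probability at most $2e^{-\Lambda}$.*
2. *An $[m]$-pirate outputs a sequence accusing nobody with probability at most $e^{-\Lambda}$.*

*Proof.* For part 1, the output is independent of $(\nu_{ij})_j$. Given the output, the variables $\langle a_j,\nu_{ij}\rangle$ are independent centered Gaussians of variance at most $9/k$. An accusation requires one of them to exceed $1/8$ in absolute value, or their sum to reach $K/(32m)$. This has probability at most
$$2Ke^{-k/1152}+e^{-Kk/(18432m^2)}\le2e^{-\Lambda}.$$

For part 2, suppose the output accuses nobody. Then $|\langle a_j,\nu_{ij}\rangle|\le1/8$ for all $i,j$. Since some guide approves $a_j$, we get $\langle a_j,\mu_j\rangle\ge1/8$. Each rounding loses less than $1$, so also $\sum_j\langle a_j,\nu_{ij}\rangle<K/(16m)$ for every $i$. Setting $Z_j=\mu_j-\sum_i\nu_{ij}$, we obtain

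$$\sum_j\langle a_j,Z_j\rangle>K/16.\tag{4}$$

The covariance of $Z_j$ with $\xi_{ij}$ is $\mathbb I/k-\mathbb I/k=0$. The Gaussian vectors $Z_j$ are therefore independent of the pirate's input and output. Given the output, the left side of (4) is a centered Gaussian of variance at most $9K(m+1)/k$. Thus (4) has probability at most $e^{-Kk/(4608(m+1))}\le e^{-\Lambda}$. ∎

Call the code *good* if $\|\xi_{ij}\|\le2$ and $\langle\xi_{ij},\xi_{i'j}\rangle\ge1/2$ for all $i,i',j$. These inner products have mean $2$ when $i=i'$ and mean $1$ otherwise. For $m\le e^{cp}$, Bernstein's inequality shows that the code is good with probability $1-O(Km^2e^{-\Omega(k)})\ge0.99$. By Cauchy–Schwarz, a good code has the following property:

$$\text{in round }j,\text{ all guides approve every point within }1/8\text{ of }\operatorname{conv}\{\xi_{ij}:i\in[m]\}.\tag{5}$$

## D The Hard Losses

Throughout this appendix and the next, $m\le e^{cp}$.

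### D.1 States and Labels

A *state* of depth $j\in\{0,\dots,K\}$ is a triple $(j,b,\tau)$. Its *tag* $b$ lies in $[M]$, where $M=\lceil2^{k/2}\rceil$. Its *counter* $\tau$ lies in $\{-4mj,\dots,4mj\}\cup\{+\infty\}$. Let $\mathcal U_j$ be the set of states of depth $j$, and let $\mathcal U=\bigcup_j\mathcal U_j$. Then
$$|\mathcal U|\le(K+1)M(8mK+2)\le2^{0.6k}.$$
The *root* is $(0,1,0)$, and states in $\mathcal U_K$ are *final*.

Fix a maximal $1$-separated set $\mathcal X\subset B^k(2)$ containing $0$. Comparing volumes gives $|\mathcal X|\ge2^k$. Fix also a maximal $r$-separated set $\mathcal Y\subset B^k(3)$. Every point of $B^k(3)$ is within $r$ of $\mathcal Y$.

Independently of the code and of each other, draw

- a uniform *suspect* $I\in[m]$;
- a uniform function $\mathsf{tag}:\mathcal U\times\mathcal Y\to[M]$;
- a uniform injection $\lambda:\mathcal U\to\mathcal X$ subject to $\lambda(\text{root})=0$.

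We call $\lambda(u)$ the *label* of $u$. For $u=(j,b,\tau)$ with $j<K$, and $a\in\mathcal Y$, set
$$\mathsf{next}(u,a)=\big(j+1,\ \mathsf{tag}(u,a),\ \tau+\mathsf{sc}_{Ij}(a)\big).$$

### D.2 The Data Set

Write $\theta=(s,z,v)$. The *clock* $s$ lies in $\mathbb R^k$ in Setting I and in $\mathbb R$ in Setting II. The vector $z=(x^0,x^1,y)$ consists of three *registers* in $\mathbb R^k$, and $v$ holds the remaining coordinates. We write $x^j$ for $x^{j\bmod2}$.

Fix a smooth radial cutoff $\chi:\mathbb R^k\to[0,1]$ whose profile does not depend on $k$. It equals $1$ on $B^k(1/4)$ and $0$ outside $B^k(1/3)$. Let $\tilde\xi_{ij}$ be the projection of $\xi_{ij}$ onto $B^k(2)$. Round $j$ uses three potentials, which average, round and fetch:

$$V^i_{3j}(z)=\tfrac12\|y-\tilde\xi_{ij}\|^2,\qquad V_{3j+1}(z)=\tfrac12\operatorname{dist}(y,\mathcal Y)^2,$$

$$V^i_{3j+2}(z)=\sum_{u\in\mathcal U_j}\ \sum_{\substack{a\in\mathcal Y\\ \langle a,\xi_{ij}\rangle\ge1/4}}\chi\big(x^j-\lambda(u)\big)\,\chi\Big(\frac{y-a}r\Big)\,\tfrac12\big\|x^{j+1}-\lambda(\mathsf{next}(u,a))\big\|^2 .$$

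For a final state $u$, let $z_u$ have $\lambda(u)$ in register $x^K$ and $0$ elsewhere. The last potential is
$$V_{3K}(z)=\sum_{u\in\mathcal U_K}\chi\big(x^K-\lambda(u)\big)\Big(\tfrac12\|z-z_u\|^2-\frac1\gamma\Big).$$

The clock is driven by a potential $U(s)\ge0$, and switches on $V_q$ through a weight $\omega_q(s)\in[0,1]$.

- *Setting I.* Fix distinct $e_0=0,e_1,\dots,e_{3K}\in\mathcal X$ and put $e_{3K+1}=e_{3K}$. Let $\omega_q(s)=\chi(s-e_q)$ and $U(s)=\frac12\sum_{q=0}^{3K}\omega_q(s)\|s-e_{q+1}\|^2$.
- *Setting II.* Let $U(s)=4|s-s_*|$. For $q<3K$, let $\omega_q(s)=\omega(s-128q)$. Here $\omega$ is smooth, is supported in $[16,112]$, equals $1$ on $[32,96]$, and satisfies $|\omega'|\le1/8$. Let $\omega_{3K}(s)=\omega_*(s-384K)$, where $\omega_*$ is smooth and nondecreasing, equals $0$ below $16$, and equals $1$ above $32$.

In both settings the $\omega_q$ have disjoint closed supports. Let $n_0$ be an integer with $\gamma n\le n_0\le n$. The *blank* loss and the loss of guide $i$ are

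$$\ell_0=\frac\gamma{L_0}\Big(U+\tfrac12\|v\|^2+\sum_{j<K}\omega_{3j+1}V_{3j+1}+\omega_{3K}V_{3K}\Big),$$

$$\ell_i=\ell_0+\frac{\gamma n}{n_0L_0}\sum_{j<K}\big(\omega_{3j}V^i_{3j}+\omega_{3j+2}V^i_{3j+2}\big).$$

The data set $D$ has $n_0$ guide records, divided as evenly as possible among the $m$ guides in a fixed order, and $n-n_0$ blanks. For $S\subseteq[m]$, obtain $D_S$ by replacing every copy of a guide outside $S$ with a blank.

Write $V_{3j}$ and $V_{3j+2}$ for the averages over the guide records of $D$. Then

$$\mathcal L(\cdot;D)=\frac\gamma{L_0}H,\qquad H=U+\tfrac12\|v\|^2+\sum_{q=0}^{3K}\omega_qV_q.\tag{6}$$

We say that $\theta$ *hits* a final state $u$ if $\|x^K-\lambda(u)\|\le1/3$. A point hits at most one state.

**Lemma D.1.** *All these losses are admissible, and $\min_{\mathcal C}H=-1/\gamma$. On $D$, every point of risk below $\alpha_0$ hits a final state.*

*Proof.* In each sum over phases, states or answers, the terms have disjoint supports. On $\mathcal C$, each such term is bounded and Lipschitz with absolute constants, once $V_{3K}$ is multiplied by $\gamma$. The same holds for $\|v\|^2$, and for $U$ in Setting I. In Setting II, $U$ is $4$-Lipschitz and $\gamma U/L_0=\psi$. Since $\gamma n/n_0\le1$, a large absolute $L_0$ gives admissibility.

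The only term of $H$ that can be negative is $\omega_{3K}V_{3K}$. It is at least $-1/\gamma$, and it vanishes unless $\theta$ hits a final state. The value $-1/\gamma$ is attained at $z=z_u$, $v=0$, with $s=e_{3K}$ in Setting I and $s=s_*$ in Setting II. By (6), a point that hits no final state has risk at least $1/L_0$. ∎

### D.3 Query Algorithms as Pirates

**Lemma D.2.** *Let $\mathcal A$ make at most $Q\le e^{cp}$ queries. For every $S\subseteq[m]$ there is an $S$-pirate $P_S$ with the following property. For every value of the code and of $I$, one can couple $P_S$ with $\mathcal A(D_S)$ so that, except with probability $2^{-k/4}$:*

- *the output of $\mathcal A$ hits a final state if and only if $P_S$ outputs a sequence $(a_j)$; and*
- *in that case, the counter of the state is $\sum_j\mathsf{sc}_{Ij}(a_j)$.*

The idea is that the algorithm cannot guess a label, and that the tags keep its paths from merging. It therefore sees a tree with random labels, which can be generated without knowing any counter.

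*Proof.* Give $\mathcal A$ the set $S$ and all vectors $\xi_{ij}$ with $i\in S$. Define a *door query* $(x,a)\in\mathcal X\times\mathcal Y$ as follows. If $x$ is not a label, the answer is "no". If $x=\lambda(u)$, the answer includes the depth $j$ of $u$. If moreover $j<K$ and a member of $S$ approves $a$ in round $j$, it includes $\lambda(\mathsf{next}(u,a))$.

One door query suffices to answer any loss query. Indeed, the clock lies in the support of at most one $\omega_q$. The germ of the corresponding potential involves only the point of $\mathcal X$ nearest to the relevant register and the point of $\mathcal Y$ nearest to $y$. We append one more door query, using the point of $\mathcal X$ nearest to the output's register $x^K$.

The pirate runs $\mathcal A$ and answers door queries from a growing labeled tree. Initially the tree is a root with label $0$.

- If $x$ is not a label in the tree, it answers "no".
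- Otherwise it reports the depth of that vertex. If the query calls for a next label, it returns the label of the child along the edge $a$.
- When that child does not yet exist, it creates it. The new label is uniform among the nonzero points of $\mathcal X$ that have appeared in no earlier query or answer.

If the output's register $x^K$ is within $1/3$ of the label of a vertex of depth $K$, the pirate outputs the edges on the path to that vertex. Otherwise it gives up. This is an $S$-pirate, and its definition does not involve $I$.

In the real run, reveal $\mathsf{tag}$ and $\lambda$ only as needed. Call a state *reached* if it is the root or its label has been returned. Two events can break the simulation.

1. A newly drawn tag equals the tag of a reached state. This has probability at most $(Q+2)/M$ per query.
2. A query names the label of an unreached state. Given the history, those labels form a uniform injection into the points not yet used or excluded. So this has probability at most $|\mathcal U|/(2^k-2Q-3)$ per query.

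Until one of these events occurs, every new edge leads to an unreached state, whose label has exactly the distribution used by the pirate. The two runs can therefore be coupled to agree. Tree vertices then correspond to reached states, and each counter is the sum of the scores along its path. A union bound over $Q+1$ queries gives failure probability at most $2^{-k/4}$. ∎

## E LD Trains the Hard Losses

**Theorem E.1.** *If the code is good, then $D$ is trainable for all values of $I$, $\mathsf{tag}$ and $\lambda$.*

By (6), $\beta\mathcal L=\kappa H$. Put $\Delta=\kappa h$ and $\sigma^2=2/\kappa$. Until a projection occurs, (1) reads

$$\theta_{t+1}=\theta_t-\Delta\nabla H(\theta_t)+\zeta_t,\qquad\zeta_t\sim N(0,\sigma^2\Delta\,\mathbb I).\tag{7}$$

We measure time so that a step lasts $\Delta$ and the horizon is $\kappa T$. The quantity $\sigma^2p=2/C_1$ is as small a constant as we wish. The start is a smooth point of $H$, and later iterates of (7) have densities. So these iterates almost surely avoid the points where a loss is not differentiable.

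By Lemma D.1, it suffices to end with $H\le11-1/\gamma$. Let $\bar\xi_j$ be the average of $\xi_{ij}$ over the guide records. For a good code, $\nabla_yV_{3j}=y-\bar\xi_j$.

### E.1 Setting I

Here $\Delta=1$. By the chi-square tail bound, all $\|\zeta_t\|\le\eta$ with probability at least $1-\kappa Te^{-p}\ge0.99$. Assume this event.

If $\|s-e_q\|\le\eta$, the clock weights are locally constant. One step then moves $s$ to within $\eta$ of $e_{q+1}$, resets $v$ to within $\eta$ of $0$, and takes a unit gradient step on $V_q$.

Suppose that before step $3j$ we have $\|x^j-\lambda(u_j)\|\le\eta$ for some $u_j\in\mathcal U_j$. This holds initially with $u_0$ the root. The next three steps act as follows, each up to an error $\eta$.

1. Step $3j$ sets $y$ to $\bar\xi_j$.
2. Step $3j+1$ sets $y$ to its nearest point $a_j\in\mathcal Y$. Since $\|a_j-\bar\xi_j\|\le r+\eta$, all guides approve $a_j$ by (5).
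3. At step $3j+2$, the register $x^j$ is within $3\eta$ of $\lambda(u_j)$, and $y$ is within $\eta$ of $a_j$. Both cutoffs are locally $1$, so $x^{j+1}$ is set to the label of $u_{j+1}=\mathsf{next}(u_j,a_j)$.

From step $3K$ on, each step returns to within $\eta$ of the minimizer $(e_{3K},z_{u_K},0)$. The clock and registers always have norm at most $2.1$, so no projection occurs. ∎

### E.2 Setting II, Positive Step Size

We use the following elementary estimate repeatedly.

**Lemma E.2.** *Suppose $d_{t+1}=(1-w_t)d_t+\zeta_t$ for $0\le t<N$, where $w_t\in[0,1]$ and every sum of consecutive $\zeta_t$ has norm at most $\eta$. Then*
$$\Big\|d_N-\prod_{t<N}(1-w_t)\,d_0\Big\|\le\eta .$$
*For scalars, if $d_0\ge0$, $d_{t+1}\le(1-w_t)d_t+\zeta_t$, and all consecutive sums are at most $\eta$, then $d_N\le e^{-\sum_t w_t}d_0+\eta$.*

*Proof.* Unroll the recursion. The coefficients of $\zeta_0,\dots,\zeta_{N-1}$ are nonnegative and nondecreasing, and the last is $1$. The noise term is thus a convex combination of suffix sums. ∎

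**Controlling the noise.** Since $h\le\eta/\beta$, we have $\Delta\le\eta$, and each gradient step has length at most $\eta$. Realize the $\zeta_t$ as increments of $\sigma W$, for a standard Brownian motion $W$. Write $\zeta^y_t$ for the component in register $y$, and $a(y)$ for a nearest point of $\mathcal Y$. Define
$$f_t=2\Big(1-\Delta\sum_j\omega_{3j+1}(s_t)\Big)\big(y_t-a(y_t)\big)$$
when $\|y_t\|\le3$, and $f_t=0$ otherwise. These vectors are predictable and have norm at most $1$. With probability at least $0.99$, both of the following hold.

- **(N1)** Every increment of $\sigma W$ over a time at most $400$ has norm at most $\eta$.
- **(N2)** Over any consecutive steps of total duration at most $400$, $\sum_t\big(\langle f_t,\zeta^y_t\rangle+\|\zeta^y_t\|^2\big)\le\eta$.

To see this, cover the run by $O(\kappa T)$ intervals of length $800$ that overlap by half. On each interval, Lévy's maximal inequality and the chi-square tail bound give (N1). The martingale $\sum\langle f_t,\zeta_t^y\rangle$ has Gaussian increments of total variance $O(\sigma^2)$, so the exponential maximal inequality bounds it by $\eta/4$ in absolute value. The chi-square bound gives $\sum\|\zeta_t^y\|^2=O(\sigma^2k)\le\eta/2$. For large $C_1$, each estimate fails with probability $O(e^{-k})$. A union bound and (3) finish the claim.

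Assume (N1) and (N2). We argue by induction on the step, maintaining that all registers have norm at most $3$ and that no projection has occurred. Applying Lemma E.2 on successive blocks of duration between $1$ and $2$ gives $\|v\|\le3\eta$ throughout.

**The clock.** For $q<3K$, *phase $q$* runs from the first step with $s\ge128q$ to the first with $s\ge128(q+1)$. Along the trajectory $0\le V_q\le13$. The clock's drift $4-\omega_q'V_q$ therefore lies in $[2,6]$.

By (N1), the phase lasts at most $65$, and $s\ge128q-\eta$ during it. Hence $\omega_q$ is the only weight that can be nonzero. The clock must cross an interval of length $64$ on which $\omega_q=1$. With $w_t=\Delta\omega_q(s_t)$, this gives

$$10\le\sum_{t\text{ in phase }q}w_t\le65.\tag{8}$$

**One round.** Suppose phase $3j$ starts with $\|x^j-\lambda(u_j)\|\le10^{-3}$ for some $u_j\in\mathcal U_j$.

*Averaging.* In phase $3j$, the only register with a drift is $y$. By Lemma E.2 and (8), it ends within $5e^{-10}+\eta\le10^{-3}$ of $\bar\xi_j$.

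*Rounding.* In phase $3j+1$, the update is $y_{t+1}=y_t-w_t(y_t-a(y_t))+\zeta^y_t$. Thus $y$ moves by at most $65r+\eta<0.01$ in total. Let $d_t=\operatorname{dist}(y_t,\mathcal Y)^2$. Comparing $y_{t+1}$ with the old nearest point gives
$$d_{t+1}\le\big\|(1-w_t)(y_t-a(y_t))+\zeta_t^y\big\|^2\le(1-w_t)d_t+\langle f_t,\zeta_t^y\rangle+\|\zeta^y_t\|^2 .$$
By (N2) and Lemma E.2, the phase ends with $d\le e^{-10}r^2+\eta\le(r/20)^2$. The nearest point $a_j\in\mathcal Y$ is then within $0.02$ of $\bar\xi_j$. By (5), all guides approve it.

*Fetching.* In phase $3j+2$, the registers $x^j$ and $y$ have no drift while their cutoffs are locally $1$. By (N1), they stay within $10^{-3}+\eta<1/4$ of $\lambda(u_j)$ and within $r/20+\eta<r/4$ of $a_j$, respectively. The cutoffs therefore remain locally $1$. By Lemma E.2, $x^{j+1}$ ends within $10^{-3}$ of the label of $u_{j+1}=\mathsf{next}(u_j,a_j)$.

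During averaging or fetching, the register being written stays within $\eta$ of the segment from its initial value to its target. It ends within $10^{-3}$ of that target, which has norm at most $2$. It is written again within six phases, and moves by less than $0.02$ in between. So all registers have norm at most $2.1$, as the induction requires.

**The final phase.** The clock reaches $384K$ by time $195K$. From then on, as long as $x^K$ is within $1/4$ of $\lambda(u_K)$,
$$V_{3K}=\tfrac12\|z-z_{u_K}\|^2-1/\gamma\le10-1/\gamma<0.$$
Since $\omega_*$ is nondecreasing, the clock's drift points toward $s_*$ and has magnitude at least $4$. It crosses $s_*$ within time $33$, which is before the run ends. Each later excursion from $s_*$ starts within $2\eta$ of it. By (N1), the excursion ends within unit time and stays within $3\eta$. Thus $\omega_{3K}=1$ after the first crossing.

Apply Lemma E.2 up to that crossing, and then on successive blocks of duration between $1$ and $2$. No register's distance to its target ever exceeds its value at the start of the phase by more than $3\eta$. This maintains the induction, including the condition on $x^K$. At the end,
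$$H\le12\eta+5\eta^2+10-1/\gamma\le11-1/\gamma.\qquad∎$$

### E.3 Setting II, the Diffusion

Let $F=-\nabla H$ on $\mathcal C$ and $F=0$ elsewhere. This field is bounded and continuous almost everywhere. By Girsanov's theorem, $d\theta_t=F(\theta_t)dt+\sigma dW_t$ has a unique weak solution, whose marginals at positive times have densities.

Let $\hat\theta$ be the Brownian interpolation of (7), with $\Delta$ dividing $\kappa T$. Girsanov's theorem also gives, for the laws of the paths,
$$\mathrm{KL}(\theta\,\|\,\hat\theta)=\frac1{2\sigma^2}\,\mathbb E\int_0^{\kappa T}\big\|F(\theta_t)-F(\theta_{\Delta\lfloor t/\Delta\rfloor})\big\|^2dt .$$
This tends to $0$ as $\Delta\to0$, by dominated convergence.

By Section E.2, with probability at least $0.99$ the path $\hat\theta$ stays in the interior of $\mathcal C$ and ends with $H\le11-1/\gamma$. Pinsker's inequality transfers this event to $\theta$. Until it meets the boundary, $\theta$ is the reflected diffusion (2) with time rescaled. This proves Theorem E.1. ∎

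## F Lower Bound for Black-Box DP-ERM

**Theorem F.1.** *Assume (3), $n\le e^{cp}$, $0<\varepsilon\le1$ and $0\le\delta\le c/n^2$. In either setting, if an accurate $(\varepsilon,\delta)$-DP algorithm makes at most $e^{cp}$ queries, then*
$$n\ \ge\ \frac{c\,\beta\sqrt{T\min\{\log(1/\delta),\,p\}}}{\varepsilon}.$$

We compare $D$ with the data set from which the suspect has been removed. The counter in the output is large with noticeable probability in the first case, and almost never in the second.

*Proof.* Suppose $\mathcal A$ violates the bound.

**Choice of parameters.** Let $\Lambda=\min\{\log(1/\delta),k/2000\}$. The hypotheses give $\Lambda\ge16$, $n\le e^{\Lambda/2}$ and $\max\{\delta,2^{-k/4}\}\le e^{-\Lambda}$. Define the positive integers
$$g_0=\Big\lfloor\frac\Lambda{4\varepsilon}\Big\rfloor,\qquad m_0=\Big\lfloor\sqrt{\frac{Kk}{20000\Lambda}}\Big\rfloor .$$
Then $g_0m_0=\Omega(p\sqrt{T\Lambda}/\varepsilon)$. Our assumption on $n$ gives $\gamma n=O(c\,p\sqrt{T\Lambda}/\varepsilon)$. The implied constants do not depend on $c$, so $\gamma n\le g_0m_0$ for small $c$.

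Use the construction of Appendix D with $m=\min\{m_0,n\}$ and $n_0=\min\{g_0m_0,n\}$. Each guide has at most $g=\lceil n_0/m\rceil$ copies, and
$$g\varepsilon\le\Lambda/4,\qquad gm\le2n .$$

Let $E\subset\mathcal C$ be the set of points that hit a final state whose counter is at least $K$. The probabilities below are over both the construction and $\mathcal A$.

**With the suspect.** The code is good with probability at least $0.99$. By Theorem E.1, accuracy and Lemma D.1, $\mathcal A(D)$ hits a final state with probability at least $0.495$. By Lemmas D.2 and C.1, the pirate $P_{[m]}$ outputs a sequence accusing some guide with probability at least $0.495-2e^{-\Lambda}\ge0.4$.

The suspect is uniform and independent of the code and of this pirate's output. It is therefore accused with probability at least $0.4/m$. Applying Lemma D.2 again,

$$\Pr[\mathcal A(D)\in E]\ge\frac{0.4}m-e^{-\Lambda}\ge\frac1{4m}.\tag{9}$$

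**Without the suspect.** Let $D'=D_{[m]\setminus\{I\}}$. Condition on $I$, and apply Lemma D.2 and part 1 of Lemma C.1. This gives

$$\Pr[\mathcal A(D')\in E]\le3e^{-\Lambda}.\tag{10}$$

**Conclusion.** For each outcome of the construction, $E$ is a fixed set, and $D,D'$ are admissible data sets differing in at most $g$ records. Apply Fact A.2 and average over the construction. By (9) and (10),
$$\frac1{4m}\le e^{\Lambda/4}(3+g)e^{-\Lambda}\le4g\,e^{-3\Lambda/4}.$$
Hence $1\le32n\,e^{-3\Lambda/4}\le32e^{-\Lambda/4}\le32e^{-4}<1$, a contradiction. ∎

Theorem F.1 and Proposition B.1 give the first and third rows of Table 1. For the second row, take Setting I with $\beta=Cp$. Then (1) is noisy gradient descent with a constant learning rate and $N=\Theta(pT)$ steps, and $\beta\sqrt T=\Theta(\sqrt{pN})$.
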